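# Optimal Regret for Bandit Learning on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the graph bandit problem of Zhang, Johansson and Li, an agent walks on a known connected graph with $n$ nodes and collects random rewards with unknown means. Their algorithm has regret $O(\sqrt{nT\log T}+Dn\log T)$, where $D$ is the diameter. We remove both the logarithm and the diameter: a deterministic algorithm that does not know the horizon has regret at most $42\sqrt{nT}$ on every graph and at every time $T$. The same algorithm has a logarithmic instance-dependent bound that does not involve the edges. We then show that the graph does not even affect the leading constant. The minimax regret on any connected graph is within a factor $1+O((n/T)^{1/60}\log T)$ of that of the unconstrained $n$-armed bandit.

## I. Introduction

A learner in the multi-armed bandit (MAB) problem may pull any arm at any time. A robot that serves a set of locations has no such freedom, since reaching a promising location means passing through others. Zhang, Johansson and Li [1] modeled this as the *graph bandit* problem, in which the arms are the nodes of a graph and consecutive arms must be equal or adjacent.

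Their algorithm, G-UCB, repeatedly travels to the node with the highest upper confidence bound (UCB). Their main theorem bounds its regret after initialization by

$$O\big(\sqrt{nT\log T}+Dn\log T\big).\tag{1}$$

The classical rate is $\Theta(\sqrt{nT})$, and the difference can be polynomial. On a path, (1) gives no information until $T$ exceeds $n^2$. This paper asks how much of the difference is forced by the graph.

*Contributions.* We give two answers.

**i)** The graph does not affect the order of the regret. The algorithm Tour-UCB has regret at most $42\sqrt{nT}$ for all $T$, initialization included (Theorem 1). This is tight on every graph for $T\ge n$. Tour-UCB also improves the instance-dependent bound of [1] (Theorem 2).

**ii)** The graph does not affect the leading constant. Any classical algorithm can be converted into a walk with the same worst-case regret up to a lower-order term, provided that $T/n$ exceeds a fixed power of $\log T$ (Theorem 3). For large $n$, the common constant in front of $\sqrt{nT}$ lies between $0.45$ and $0.71$ (Corollary 1).

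To our knowledge, neither Theorem 1 nor Theorem 3 was known. Complete proofs are in Appendices A–D.

### A. Related work

**Graph bandits.** The model of [1] has been extended to several agents [2], with a bound that retains the logarithm and the diameter. Walks on changing graphs are studied in [3]. Regret in general deterministic Markov decision processes is studied in [4], [5].

**Batches and switching costs.** The closest earlier idea is due to Simchi-Levi and Xu [6], who run successive elimination along a shortest Hamiltonian path of the switching costs. We take the fixed route from them. Executing the batched algorithms of [7] or [8] with one tour per batch already removes $D$ from (1) when $T$ is known. It gives $\sqrt{nT}$ times logarithmic factors, and an instance-dependent bound $O(\sum_s\log T/\Delta_s)$ in terms of the gaps $\Delta_s$. We regard these consequences, rather than (1), as the bounds to compare with.

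**Streaming bandits.** Multi-pass algorithms also scan the arms repeatedly [9], [10]. With enough memory, He, Ye and Zhang [10] obtain $O(\sqrt{nT})$ for a known horizon $T\ge(n+1)^2$. In that model stored arms can be pulled without travel. These results do not address the leading constant.

**MAB.** The classical rate is established in [11], [12], and without knowledge of $T$ in [13]. A bonus inversely proportional to the sample count was used in [14], [15], and capping such a bonus by the usual confidence radius appears in [16]. Our index has this form. The new ingredient of Tour-UCB is the threshold that decides when to move on.

**Other related work.** Feeding a black-box algorithm from queues is a device from learning with delays [17]. Our queues are indexed by sufficient statistics instead of arms, and their analysis uses the order-independence idea behind the stacks of Diaconis and Fulton [18]. Our lower bound uses the instances of [11] and the divergence method of [19].

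*Notation:* We write $x^+=\max\{x,0\}$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ are absolute.

## II. Problem Formulation

Let $G=(S,\mathcal E)$ be a known, connected, undirected graph with $n=|S|\ge2$. Node $s$ has an unknown reward distribution $P(s)$ on $[0,1]$ with mean $\mu_s$. Let $s^*$ be a node with the largest mean $\mu^*$, and put $\Delta_s=\mu^*-\mu_s$.

The agent starts at $s_0$. At step $t\ge1$ it either *stays*, so that $s_t=s_{t-1}$, or *moves* to a neighbor $s_t$. It then receives an independent reward $r_t\sim P(s_t)$. The regret of an algorithm $\mathcal A$ is

$$R(\mathcal A,T)=\mathbb E\Big[T\mu^*-\sum_{t=1}^T r_t\Big]=\mathbb E\sum_{t=1}^T\Delta_{s_t}.$$

The minimax regret of $G$ is

$$\mathcal R(G,T)=\max_{s_0}\ \inf_{\mathcal A}\ \sup_P R(\mathcal A,T),$$

where $\mathcal A$ may be randomized and may depend on $T$. We write $\mathcal R_n(T)$ for its value on the complete graph, which is the minimax regret of the classical MAB. Every walk is a legal MAB strategy, so $\mathcal R_n(T)\le\mathcal R(G,T)$.

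## III. Offline Planning

Our algorithms plan once, before seeing any reward. They use only the following standard fact.

**Lemma 1.** There is a closed walk from $s_0$ that visits every node and has length $L\le2(n-1)$.

*Proof.* A depth-first traversal of a spanning tree crosses each of its $n-1$ edges twice. ∎

Fix such a walk, the *tour*. A *lap* is one traversal of the tour, during which the agent may make any number of stays at the first occurrence of each node. The moves of a lap cost at most $L$ regret. Rewards received on moves are never used for estimation.

## IV. Optimal Graph Bandit Learning

### A. The Algorithm

Tour-UCB runs in phases $j=1,2,\dots$ with parameters $\epsilon_j=2^{-j}$ and $H_j=n4^j$. Let $Y_s(N)$ be the total reward of the first $N$ stays at $s$. If the agent has made $N\ge1$ stays at $s$ so far, counting all phases, the index of $s$ in phase $j$ is

$$U_j(s,N)=\min\Big\{1,\ \frac{Y_s(N)}N+\min\Big(\frac{2^j}{N},\sqrt{\frac{3j}{N}}\Big)\Big\}.$$

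We set $U_j(s,0)=1$.

**Algorithm 1: Tour-UCB**

```
θ ← 1;  N_s ← 0 for every node s
for j = 1, 2, ...
    repeat
        θ ← θ − ε_j
        make one lap; at the first occurrence of each node s:
            while U_j(s, N_s) > θ
                stay at s for one step and record the reward
                N_s ← N_s + 1;  θ ← θ + ε_j / H_j
    until phase j contains at least H_j stays
```

The agent never searches for the largest index. It compares the index of its current node with the threshold $\theta$, which rises with every stay and falls with every lap.

### B. Main Theorems

Let $J=\max\{1,\lceil\log_4(T/n)\rceil\}$.

**Theorem 1.** For every connected graph, all reward distributions and every $T\ge1$,

$$R(\text{Tour-UCB},T)\le22\sqrt{nT}+10LJ\qquad\text{and}\qquad R(\text{Tour-UCB},T)\le42\sqrt{nT}.$$

*Proof sketch.* A lap cannot end until $\theta$ reaches the index of $s^*$. This keeps $\theta$ above $\mu^*-O(\epsilon_j)$ in mean square, with no union bound over nodes. The rewards collected at a node must also nearly justify the threshold at which the agent stays there. This bounds the regret of the stays, and it forces $\theta\le\mu^*+O(\epsilon_j)$ at the end of a phase. Each phase therefore needs only a constant expected number of laps. See Appendix A.

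**Remark 1 (Tightness).** Proposition 1 below gives $\mathcal R(G,T)\ge0.03\sqrt{nT}$ for every $G$ and every $T\ge n$.

**Remark 2 (Directed graphs).** The first bound uses only the existence of a tour. It holds on strongly connected directed graphs, where $L\le nD$, so it improves (1) there too.

On such graphs a travel term is unavoidable. Take a directed path of $k$ nodes starting at $s_0$, whose last node points to $k$ leaves, each pointing back to $s_0$. Let one random leaf pay $1$ and all other nodes pay $0$. By time $T=\lfloor k^2/2\rfloor$ the agent has seen at most half of the leaves. The regret is then $\Omega(n^2)$, whereas $\sqrt{nT}=O(n^{3/2})$.

**Theorem 2 (Instance-dependent bound).** Suppose, as in [1], that $s^*$ is unique, and let $\Delta=\min_{s\ne s^*}\Delta_s$. For every $T\ge1$,

$$R(\text{Tour-UCB},T)\le77J\sum_{s\ne s^*}\frac1{\Delta_s}+O\Big(\frac n\Delta\Big).$$

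See Appendix B for the proof.

**Remark 3.** Theorem 2 of [1] has the term $n\log T/\Delta$ and a further term that grows with $n$ times the length of a longest path. The latter disappears here. Batched elimination also avoids it when $T$ is known. The point of Theorem 2 is that it holds together with Theorem 1, for one algorithm and all $T$.

Theorem 1 leaves open whether a path is harder than a complete graph by a constant factor. The next theorem rules this out unless $T$ is nearly linear in $n$.

**Theorem 3 (Optimal leading term).** There is an absolute constant $C$ such that, for every connected graph on $n$ nodes and every $T\ge n$,

$$\mathcal R_n(T)\ \le\ \mathcal R(G,T)\ \le\ \mathcal R_n(T)+C\sqrt{nT}\,\Big(\frac nT\Big)^{1/60}\log T.$$

*Proof sketch.* We simulate a nearly optimal classical algorithm. Fetching its samples in the order it requests them may require $n$ trips of length $D$, which on a path is negligible only when $T\gg n^3$.

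Instead we label the nodes at random. Two nodes with the same sufficient statistic are then interchangeable, so a request for one can be answered with samples from the other. We keep a queue of samples for each value of the statistic, and we travel only when a queue runs out. Three preparatory steps make the number of values polynomially smaller than $\sqrt{T/n}$. They discard clearly bad nodes, limit the samples read from each node, and pad the samples so that their sums lie in a sparse lattice. See Appendix C.

**Proposition 1.** For $T\ge n\ge2$,

$$0.45\,(en)^{-1/(n-1)}\sqrt{\frac{(n-1)T}{1+2.5\,n/T}}\ \le\ \mathcal R_n(T)\ \le\ \sqrt{nT/2}+n.$$

The left side is at least $0.03\sqrt{nT}$.

The proof, which uses known methods, is in Appendix D. Combining Proposition 1 with Theorem 3 gives the following.

**Corollary 1.** Let $T\to\infty$ with $n\le T/\log^{61}T$. Uniformly over connected graphs on $n$ nodes,

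$$\mathcal R(G,T)/\mathcal R_n(T)\to1.$$

If also $n\to\infty$, then $0.45-o(1)\le\mathcal R(G,T)/\sqrt{nT}\le1/\sqrt2+o(1)$.

**Remark 4.** The algorithm behind Theorem 3 is randomized and knows $T$. The exponent $1/60$ is not optimized, and the theorem is of asymptotic interest. At moderate horizons Theorem 1 is the relevant bound.

## V. Conclusion and Future Work

For $T\ge n$, every connected graph has minimax regret $\Theta(\sqrt{nT})$, and a single tour with a moving threshold attains it. Once $T/n$ is polylogarithmically large, the leading constant is also that of the classical problem. We do not determine that constant exactly, and we do not know whether $T/n\to\infty$ alone suffices in Corollary 1. An empirical comparison with G-UCB is also left for future work.

## Appendix A. Proof of Theorem 1

Draw in advance an infinite i.i.d. sequence of stay rewards for each node, so that $Y_s(N)$ is defined for all $N$.

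**Lemma 2.** For $a,x>0$ and either sign,

$$\Pr\big[\exists N:\ \pm(Y_s(N)-N\mu_s)\ge a+xN\big]\le e^{-8ax}.$$

*Proof.* Hoeffding's lemma gives $\mathbb E e^{\lambda(r-\mu_s)}\le e^{\lambda^2/8}$. Hence $\exp\big(8x[\pm(Y_s(N)-N\mu_s)-xN]\big)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it reaches $e^{8ax}$ with probability at most $e^{-8ax}$. ∎

**Lemma 3.** If the $N$-th stay at $s$ is made in phase $j$ when the threshold is $\theta$, then $Y_s(N)\ge N\theta-2^j-1$.

*Proof.* We have $\theta<U_j(s,N-1)\le1$. Thus $Y_s(N-1)+2^j\ge(N-1)\theta$, which also holds for $N=1$. Now use $Y_s(N)\ge Y_s(N-1)$ and $\theta<1$. ∎

Each stay requires $\theta<1$ and raises $\theta$ by $\epsilon_j/H_j$, so every lap ends.

**The threshold is not too low.** Define

$$\xi_j=\sup_{N\ge0}\big(\mu^*-U_j(s^*,N)\big)^+\in[0,1],\qquad \xi_0=\xi_1,\qquad X_j=\xi_{j-1}+\epsilon_j.$$

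The indices are nondecreasing in $j$, so $\xi_j$ and $X_j$ are nonincreasing.

**Lemma 4.** At the end of each lap of phase $j$ we have $\theta\ge\mu^*-\xi_j$. Throughout phase $j$ we have $\theta\ge\mu^*-X_j$. Moreover,

$$\|\xi_j\|_2\le\epsilon_j/4,\qquad\|X_j\|_2\le1.5\,\epsilon_j,\qquad\|X_j\|_6\le3\epsilon_j.$$

*Proof.* The loop at $s^*$ ends only when $\theta$ is at least the index of $s^*$, and $\theta$ does not fall during the rest of that lap. This gives the first claim. The second follows because each lap starts $\epsilon_j$ below the end of the preceding lap, or $\epsilon_1$ below the initial value $1$.

Suppose $\xi_j>x>0$. Then for some $N\ge1$, the empirical mean of $s^*$ plus its bonus is below $\mu^*-x$. Lemma 2 covers all $N$ for which the bonus is $2^j/N$. Every other $N$ satisfies $N<4^j/(3j)$, and Hoeffding's inequality gives probability at most $e^{-6j}$ for each of these. Since $4e^{-6}<2^{-6}$,

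$$\Pr[\xi_j>x]\le e^{-8x/\epsilon_j}+\epsilon_j^6/3.$$

Integrating over $x\in[0,1]$ and using $\epsilon_j\le1/2$,

$$\mathbb E\xi_j^2\le\frac{\epsilon_j^2}{32}+\frac{\epsilon_j^6}3\le\frac{\epsilon_j^2}{16},\qquad \mathbb E\xi_j^6\le\Big(\frac{720}{8^6}+\frac13\Big)\epsilon_j^6\le\epsilon_j^6.$$

The bounds on $X_j$ follow from $\epsilon_{j-1}=2\epsilon_j$. ∎

**The threshold is not too high.** Let $\theta_j$ be the threshold at the end of phase $j$, with $\theta_0=1$, and let $V_j=(\theta_j-\mu^*)^+$. Let $K_j$ and $\sigma_j$ be the numbers of laps and stays in phase $j$.

**Lemma 5.** Every phase ends, and

$$\|V_j\|_2\le3.7\,\epsilon_j,\qquad\mathbb EK_j\le10,\qquad\|\sigma_j\|_2\le6.2\,H_j.$$

*Proof.* If lap $i$ does not end phase $j$, then fewer than $H_j$ stays have been made in the phase. At the end of that lap,

$$\mu^*-\xi_j\le\theta\le\theta_{j-1}-i\epsilon_j+\epsilon_j.$$

Hence the phase ends, and

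$$K_j\le2+(V_{j-1}+\xi_j)/\epsilon_j.\tag{2}$$

Clearly $V_0\le1=\epsilon_0$. For $j\ge1$, put $Z_s=\sup_{N\ge0}\,[Y_s(N)-N(\mu_s+\epsilon_j)]\ge0$. Lemma 2 gives $\|Z_s\|_2\le\sqrt2/(8\epsilon_j)$.

Each of the last $H_j$ stays of phase $j$ is made at a threshold of at least $\theta_j-\epsilon_j$. Let $A$ be the set of nodes where these stays occur, and let $N_s$ be the stay count of $s$ at the end of the phase. For $s\in A$, Lemma 3 gives

$$N_s(\theta_j-\epsilon_j)-2^j-1\le Y_s(N_s)\le N_s(\mu^*+\epsilon_j)+Z_s.$$

Summing over $A$ and using $\sum_{s\in A}N_s\ge H_j$, we obtain

$$V_j\le2\epsilon_j+\frac1{H_j}\sum_{s\in S}(2^j+1+Z_s).$$

Therefore $\|V_j\|_2\le(3+\epsilon_j+\sqrt2/8)\,\epsilon_j\le3.7\,\epsilon_j$. By (2), $\mathbb EK_j\le2+7.4+0.25<10$.

Fewer than $H_j$ stays of the phase precede its last lap. During the last lap, $\theta$ rises from at least $\mu^*-X_j$ to at most $\mu^*+V_j$. Thus $\sigma_j\le H_j\big(1+(V_j+X_j)/\epsilon_j\big)$, which gives the last bound. ∎

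**Summing the regret.** If $T\le n$, the regret is at most $T\le\sqrt{nT}$. Let $T>n$. Since $H_J\ge T$, the first $T$ steps lie in phases $1,\dots,J$.

Suppose node $s$ has $N\ge1$ stays by time $T$, the last of them in phase $j(s)$. By Lemmas 3 and 4,

$$N\mu^*-Y_s(N)\le NX_{j(s)}+2^J+1.$$

Each of these stays lies in some phase $j\le j(s)$, and then $X_{j(s)}\le X_j$. Summing over nodes and charging $1$ for each move,

$$T\mu^*-\sum_{t=1}^Tr_t\le L\sum_{j\le J}K_j+n(2^J+1)+\sum_{j<J}X_j\sigma_j+TX_J.$$

By Cauchy–Schwarz, $\mathbb E[X_j\sigma_j]\le9.3\,n2^j$. Put $y=2^J\sqrt{n/T}\in[1,2)$. Then

$$\begin{aligned}R&\le10LJ+n(2^J+1)+9.3\,n(2^J-2)+1.5\,T2^{-J}\\&\le10LJ+(10.3\,y+1.5/y)\sqrt{nT}\ \le\ 10LJ+22\sqrt{nT}.\end{aligned}$$

Finally, $L\le2n$ and $J\le2^{J-1}\le\sqrt{T/n}$, so $10LJ\le20\sqrt{nT}$. ∎

## Appendix B. Proof of Theorem 2

We bound the expected sum of gaps over phases $1,\dots,J$. The moves contribute at most

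$$10LJ\le20J(n-1)\le20J\sum_{s\ne s^*}1/\Delta_s.$$

Call a stay at $s\ne s^*$ in phase $j$ *regular* if $X_j\le\Delta_s/2$. If a regular stay follows $N\ge1$ earlier stays at $s$, Lemma 4 gives

$$Y_s(N)/N+\sqrt{3J/N}>\mu_s+\Delta_s/2.$$

For $N\ge48J/\Delta_s^2$, this forces $Y_s(N)/N>\mu_s+\Delta_s/4$, which has probability at most $e^{-N\Delta_s^2/8}$. The expected number of regular stays at $s$ is therefore at most

$$1+48J/\Delta_s^2+8/\Delta_s^2\le57J/\Delta_s^2.$$

They contribute at most $57J/\Delta_s$.

Any other stay at a suboptimal node in phase $j$ has $\Delta\le\Delta_s<2X_j$. These stays contribute at most $2\sum_j\mathbb E[X_j\sigma_j\mathbf 1\{X_j>\Delta/2\}]$. Bound the indicator either by $1$ or by $4X_j^2/\Delta^2$. By Lemmas 4 and 5, the $j$-th expectation is at most

$$\|\sigma_j\|_2\,\min\Big\{\|X_j\|_2,\ \frac{4\|X_j\|_6^3}{\Delta^2}\Big\}=O\Big(\min\Big\{\frac n{\epsilon_j},\ \frac{n\epsilon_j}{\Delta^2}\Big\}\Big).$$

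Splitting the sum at $\epsilon_j=\Delta$ leaves two geometric series, each $O(n/\Delta)$. ∎

## Appendix C. Proof of Theorem 3

Put $\eta=(n/T)^{1/60}$ and $\Lambda=\log T$. Then $T=n\eta^{-60}$, and the error term of the theorem is $C\beta$, where

$$\beta=n\Lambda\eta^{-29}.$$

If $\eta>1/2$, the claim follows from Theorem 1. Assume $\eta\le1/2$, so that $T\ge2^{60}$, and set

$$w=\eta^{29},\quad b=\lceil\eta^{-58}\rceil,\quad d=\lceil\eta^{-4}\rceil,\quad M=bd,\quad h=\lceil\eta^{-14}\rceil,\quad g=\lceil2h^2\Lambda/\eta\rceil.$$

Note that $nd\le T$ and $h\le T$.

The *cost* of a walk is the sum of the gaps of its steps. We construct an almost surely finite walk of at least $T$ steps, and the agent follows its first $T$ steps. These cost no more than the whole walk, and no more than $T$. No decision in the construction depends on the elapsed time.

### A. Discarding bad nodes

Run rounds $i=1,\dots,\lceil\log_2(1/w)\rceil$ of standard elimination. Round $i$ is one lap with $\lceil32\Lambda4^i\rceil$ fresh stays at each surviving node. It discards the nodes whose average in that round is more than $2^{-i}/2$ below the best average.

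By Hoeffding's inequality and a union bound, with probability at least $1-2T^{-3}$, every average in every round $i$ is within $2^{-i}/4$ of its mean. In that case $s^*$ survives, and all survivors of round $i$ have gap at most $2^{-i}$. The rounds then cost $O(n\Lambda/w)=O(\beta)$, moves included. The failure event adds at most $1$ to the regret.

Condition on a successful run. It leaves $k\le n$ nodes, including $s^*$, all with gap at most $w$. Label them $1,\dots,k$ uniformly at random, and call them the *real arms*.

From now on, convert each stay reward $r$ into a bit that equals $1$ with probability $\eta/2+(1-\eta)r$. The bits of node $s$ are i.i.d. with mean

$$\eta/2+(1-\eta)\mu_s\in[\eta/2,\,1-\eta/2].$$

Let $p=(p_1,\dots,p_k)$ list these means by label, and let $p^*=\max_ip_i$. The law of $p$ is invariant under permutations of its coordinates.

### B. Limiting the samples read from each arm

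A *reader* interacts with $k$ *virtual arms* that produce i.i.d. bits. It adaptively requests *blocks* of $b$ bits, and finally outputs nonnegative integers $N_1,\dots,N_k$ with sum $T$. If the means are $p$, its *loss* is $\sum_iN_i(p^*-p_i)$.

**Lemma 6.** There is a reader $\mathcal B$ that requests at most $\min\{d,\lceil N_i/b\rceil\}$ blocks from each arm $i$ and, for every mean vector, has expected loss at most $\mathcal R_n(T)+O(\beta)$.

*Proof.* There is a $k$-armed algorithm $\mathcal A$ with worst-case regret at most $\mathcal R_n(T)+1$. To obtain it, run an $n$-armed algorithm with this guarantee after adding $n-k$ imaginary arms that pay $0$. Replace each imaginary pull by any real pull, and ignore its result.

Give each arm a pool of $M$ independent bits. Run $\mathcal A$ for $T$ rounds, and answer each pull with a uniformly random entry of that arm's pool, drawn with replacement. Output the pull counts $N_i$. An entry is filled only when it is first used, and a block is requested only when the previous block of that arm is exhausted. This gives the bound on requests.

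Given the pools, $\mathcal A$ faces a Bernoulli bandit whose means $\hat p_i$ are the pool averages. Also,

$$p^*-p_i\le\max_l\hat p_l-\hat p_i+2\max_l|\hat p_l-p_l|.$$

The usual bound on a maximum of sub-Gaussian variables gives $\mathbb E\max_l|\hat p_l-p_l|\le\sqrt{\log(2n)/(2M)}$. The expected loss is thus at most $\mathcal R_n(T)+1+T\sqrt{2\log(2n)/M}$. This proves the lemma, since $T/\sqrt M\le n\eta^{-29}$. ∎

In total, $\mathcal B$ makes at most $T/b+n\le2n\eta^{-2}$ requests.

### C. Padding the blocks

A *padded block* is drawn from an arm as follows. Draw $b$ *data bits* $x$, with sum $|x|$. Then draw groups of $g$ further bits until a group has a sum $z$ with $|x|+z\equiv0\pmod h$.

The *outcome* is $o=(x,z)$, and its *weight* is $y=|x|+z\in h\mathbb Z$. The rejected groups and their number are forgotten. The reader uses only $x$, whose law is unchanged, so Lemma 6 still applies.

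**Lemma 7.** Suppose an arm has mean $u\in[\eta/2,1-\eta/2]$. A padded block uses at most $2hg$ padding bits in expectation. The probability $P_u(o)$ of an outcome of weight $y$ satisfies

$$\frac1{1+T^{-3}}\le\frac{P_u(o)}{c(o)\,u^y(1-u)^{b+g-y}}\le\frac1{1-T^{-3}},\qquad\text{where } c(o)=h\binom gz.$$

*Proof.* Let $\rho(r)=\Pr[\mathrm{Bin}(g,u)\equiv r\pmod h]$. For $1\le l<h$,

$$|1-u+ue^{2\pi\mathrm il/h}|^2=1-4u(1-u)\sin^2(\pi l/h)\le1-4\eta/h^2.$$

Fourier inversion modulo $h$ gives, for every $r$,

$$|h\rho(r)-1|\le he^{-2\eta g/h^2}\le T^{-3}.$$

In particular $\rho(r)\ge1/(2h)$, which proves the first claim. The second follows from $P_u(o)=\binom gz u^y(1-u)^{b+g-y}/\rho(z)$. ∎

The *type* of a real or virtual arm is $\tau=(j,y)$, where the *depth* $j\le d$ is its number of blocks so far and $y$ is their total weight. Put

$$f_\tau(u)=u^y(1-u)^{j(b+g)-y}.$$

Up to the errors in Lemma 7, the likelihood of an arm's outcomes depends on its mean only through $f_\tau$.

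### D. Serving the reader from queues

For each type $\tau$, keep a list $Q_\tau$. Whenever a padded block is drawn from a real arm of type $\tau$, append its outcome to $Q_\tau$. Outcomes from the same lap are appended in label order. Entries are never deleted.

An entry of weight $y'$ in $Q_{(j,y)}$ *leads to* the type $(j+1,y+y')$. Let $a(\tau)$ be the number of entries in all lists that lead to $\tau$, except that $a((0,0))=k$. Exactly $a(\tau)-|Q_\tau|$ real arms currently have type $\tau$.

Run $\mathcal B$. Answer its $v$-th request for a virtual arm of current type $\tau$ with the $v$-th entry of $Q_\tau$. Let $v(\tau)$ count such requests so far, including a pending one. These requests concern distinct virtual arms. Unless $\tau=(0,0)$, each of these arms reached $\tau$ through a different entry. Hence at all times

$$v(\tau)\le a(\tau).\tag{3}$$

Define

$$\Gamma=d\Big(1+\frac{Mw+2\sqrt{2M\Lambda}+dg}h\Big)=O(\Lambda\eta^{-23}),\qquad q=\lfloor n/\Gamma\rfloor.$$

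If a requested entry is missing, perform a *refill*, consisting of laps $j=0,\dots,d-1$. At the start of lap $j$, for every type $\tau$ of depth $j$, select the

$$\min\{a(\tau),\,v(\tau)+q\}-|Q_\tau|$$

lowest-labeled real arms of type $\tau$. During the lap, draw one padded block from each selected arm. The displayed number is at most the number of real arms of type $\tau$. It is nonnegative because $a(\tau)$ and $v(\tau)$ never decrease.

Lap $j$ changes $a$ only at depth $j+1$. So after a refill,

$$|Q_\tau|=\min\{a(\tau),\,v(\tau)+q\}\quad\text{for all }\tau\text{ of depth less than }d.\tag{4}$$

By (3), the pending request can now be answered.

When $\mathcal B$ stops, perform one last refill. Then extend the virtual run as follows. Go through the types of depth less than $d$ in a fixed order of increasing depth. For each, request one block from each of the $q$ lowest-numbered virtual arms of that type, or from all of them if there are fewer. Call this extended reader $\mathcal B^+$. Its choices depend only on its own history, and its output is that of $\mathcal B$.

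**Lemma 8.**

(a) Two requests that trigger refills are at least $q+1$ requests apart.

(b) The extension needs no refill, and after it every entry has been read exactly once.

(c) At the end, each type is held by equally many real and virtual arms.

*Proof.* (a) Suppose the next missing entry after a refill belongs to $Q_\tau$. The lists have not changed since that refill, so (3) gives $|Q_\tau|<a(\tau)$. By (4), $|Q_\tau|$ equals $q$ plus the value of $v(\tau)$ at the refill. Thus $v(\tau)$ has since grown by at least $q+1$.

(b) Use induction on depth, with $v$ evaluated at the last refill. When the extension reaches $\tau$, all entries leading to $\tau$ have been read, so $a(\tau)-v(\tau)$ virtual arms have type $\tau$. The extension requests $\min\{a(\tau)-v(\tau),q\}$ entries. By (4), these are exactly the unread entries of $Q_\tau$.

(c) By (b), both counts equal $a(\tau)-|Q_\tau|$. ∎

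By a fixed rule, choose a bijection $\phi$ from virtual arms to real labels that preserves final types. Let $j_i$ be the final depth of virtual arm $i$. The walk ends with one lap that makes $(N_i-bj_i)^+$ stays at real arm $\phi(i)$.

The data stays and final stays at $\phi(i)$ together number $\max\{N_i,bj_i\}$. In particular, the walk has at least $T$ steps.

### E. Exchanging real and virtual arms

A virtual arm may have received blocks from many real arms. The next lemma shows that this does no harm.

**Lemma 9.** $\displaystyle\mathbb E\sum_iN_i\,(p^*-p_{\phi(i)})\le\mathcal R_n(T)+O(\beta)$.

*Proof.* Fix the internal randomness of $\mathcal B$, which is independent of $p$. The *real transcript* $\omega$ is the sequence of pairs (label, outcome), in label order within each lap. The arms sampled in a lap are selected before it starts, using only earlier pairs. So the probability $\mathbb P_p(\omega)$ of a complete transcript is the product of $P_{p_l}(o)$ over its pairs $(l,o)$, wherever the labels lie on the graph.

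The transcript $\omega$ determines the bijection $\phi$ and a complete transcript $\omega'$ of $\mathcal B^+$. The map $\omega\mapsto\omega'$ is injective. Indeed, $\omega'$ determines all final lists by Lemma 8(b), and the lists determine $\omega$ by replaying the construction.

Let $\mathbb P'_p(\omega')$ be the probability of $\omega'$ when $\mathcal B^+$ draws padded blocks directly from arms with means $p$. The transcripts $\omega$ and $\omega'$ contain the same multiset of outcomes, of size at most $nd\le T$. Let $c$ be the product of $c(o)$ over this multiset. Let $\tau_i$ be the common final type of virtual arm $i$ and real arm $\phi(i)$, and put

$$F=c\prod_if_{\tau_i}(p_{\phi(i)}).$$

Write $p\circ\phi$ for the vector with coordinates $p_{\phi(i)}$. Lemma 7 gives

$$\mathbb P_p(\omega)\le(1-T^{-3})^{-T}F,\qquad\mathbb P'_{p\circ\phi}(\omega')\ge(1+T^{-3})^{-T}F.$$

Hence $\mathbb P_p(\omega)\le(1+3T^{-2})\,\mathbb P'_{p\circ\phi}(\omega')$.

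For fixed $\omega$, the permutation $\phi$ is fixed, so $p\circ\phi$ has the same law as $p$ under the random labeling. Writing $\mathbb E_p$ for the average over labelings,

$$\begin{aligned}&\sum_\omega\mathbb E_p\Big[\mathbb P_p(\omega)\sum_iN_i(\omega')\,(p^*-p_{\phi(i)})\Big]\\&\qquad\le(1+3T^{-2})\sum_\omega\mathbb E_p\Big[\mathbb P'_p(\omega')\sum_iN_i(\omega')\,(p^*-p_i)\Big].\end{aligned}$$

All terms are nonnegative and $\omega\mapsto\omega'$ is injective. The last sum is therefore at most the expected loss of $\mathcal B^+$ when it samples directly, which equals that of $\mathcal B$ and is at most $T$. Average over the internal randomness and apply Lemma 6. ∎

### F. The total cost

Draw each real arm's data bits in advance. Let $\mathcal C$ be the event that, for every real arm and every $j\le d$, the sum of its first $jb$ data bits is within $\sqrt{2M\Lambda}$ of its expectation. Hoeffding's inequality gives $\Pr[\neg\mathcal C]\le2ndT^{-4}$, so failure adds at most $1$ to the regret.

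On $\mathcal C$, the weights of real arms at any one depth are multiples of $h$ in an interval of length $Mw+2\sqrt{2M\Lambda}+dg$. Hence at most $\Gamma$ lists are nonempty. The extension reads at most $q$ entries of each list, so it reads at most $q\Gamma\le n$ blocks. The remaining cost has three parts.

1. *Data stays and final stays.* Let $e_i$ be the number of extension blocks of virtual arm $i$. Then $j_i\le\lceil N_i/b\rceil+e_i$, so $\max\{N_i,bj_i\}\le N_i+b(1+e_i)$. On $\mathcal C$, these stays cost at most
$$\frac1{1-\eta}\sum_iN_i\,(p^*-p_{\phi(i)})+2nbw.$$
Here $2nbw=O(n\eta^{-29})$. Theorem 1 gives $\eta\,\mathcal R_n(T)=O(n\eta^{-29})$. By Lemma 9, the displayed nonnegative quantity has expectation at most $\mathcal R_n(T)+O(\beta)$.

2. *Padding.* At most $nd$ blocks are drawn. By Lemma 7, their padding has expected cost at most $nd\cdot2hg\cdot w=O(n\Lambda\eta^{-18})=O(\beta)$.

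3. *Moves.* Since $q+1>n/\Gamma$, Lemma 8(a) allows at most $2+2\Gamma\eta^{-2}$ refills, including the last. The number of laps is at most $1+d(2+2\Gamma\eta^{-2})=O(\Lambda\eta^{-29})$. Each has fewer than $2n$ moves, so the moves cost $O(\beta)$.

Adding the cost of elimination and the two failure events, the regret is at most $\mathcal R_n(T)+O(\beta)$ for every starting node and all reward distributions. ∎

## Appendix D. Proof of Proposition 1

**Upper bound.** Fix $a>0$. Give an arm with $N$ pulls the index $\min\{1,(Y_s(N)+a)/N\}$, or $1$ if $N=0$. Always pull an arm with the largest index.

Let $\xi\ge0$ be the supremum of the amount by which the index of $s^*$ falls below $\mu^*$. Lemma 2 gives $\mathbb E\xi\le1/(8a)$. Every pulled arm has index at least $\mu^*-\xi$. As in Lemma 3, the final counts therefore satisfy

$$Y_s(N_s)\ge N_s(\mu^*-\xi)-a-1.$$

Summing over arms bounds the regret by $T/(8a)+n(a+1)$. Take $a=\sqrt{T/(8n)}$.

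**Lower bound.** Let $\mathrm{kl}$ denote the Bernoulli relative entropy. Put $x=5/4$ and $\kappa=x(n-1)/T$. Define $\delta\in(0,1/2)$ by $4\delta^2=1-e^{-2\kappa}$, so that $\mathrm{kl}(\frac12,\frac12+\delta)=\kappa$.

Under $\mathbb P_0$, all arms are Bernoulli with mean $\frac12$. Under $\mathbb P_i$, arm $i$ has mean $\frac12+\delta$ instead. For any algorithm, the chain rule and the data-processing inequality give

$$\mathrm{kl}\big(\mathbb P_0[s_t=i],\,\mathbb P_i[s_t=i]\big)\le\kappa\sum_{t'=1}^{t-1}\mathbb P_0[s_{t'}=i].$$

Let $u_t=\frac1n\sum_i\mathbb P_i[s_t=i]$. Average over $i$ and use the joint convexity of $\mathrm{kl}$. The binary entropy of $1/n$ is at most $\log(en)/n$, so

$$\frac{\kappa(t-1)}n\ge\mathrm{kl}\Big(\frac1n,u_t\Big)\ge\frac{n-1}n\log\frac1{1-u_t}-\frac{\log(en)}n.$$

Hence $1-u_t\ge(en)^{-1/(n-1)}e^{-x(t-1)/T}$. The average regret over the $n$ instances is

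$$\delta\sum_{t=1}^T(1-u_t)\ge(en)^{-1/(n-1)}\,\delta T\,\frac{1-e^{-x}}x.$$

The stated bound follows from $4\delta^2\ge2\kappa/(1+2\kappa)$ and $(1-e^{-x})/\sqrt{2x}>0.45$.

For the last claim of the proposition, use $(en)^{-1/(n-1)}\ge1/(2e)$, $n-1\ge n/2$ and $n\le T$. ∎
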